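# The Regularized Primal-Dual Gradient Method Is Asymptotically Minimax Among One-Round Feedback Algorithms

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper determines how accurately a Karush-Kuhn-Tucker (KKT) trajectory of a time-varying nonconvex problem can be tracked when each sampling period allows one round of boundedly many Lagrangian gradient evaluations and noisy constraint measurements. As in the work of Tang, Dall'Anese, Bernstein and Low, the Lagrangian is locally strongly convex and the KKT pair moves slowly, while the data may otherwise vary freely. We also assume that the constraints have small curvature. As drift and noise tend to zero, the dimension-free minimax root-mean-square error is asymptotic to the root of an explicit scalar equation. The lower bound holds for randomized algorithms with unlimited memory and computation. It is attained, constant included, by the regularized primal-dual gradient method with explicit parameters and a bounded dual set. The constant is exact when the multiplier is known to lie in a ball around a sufficiently positive prior estimate, and is within a factor of two when the ball is centered at the origin.

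## I. INTRODUCTION

We study the sequence of possibly nonconvex problems

$$\min_{x\in\mathcal X_t}\ c_t(x)\quad\text{s.t.}\quad f_t(x)\le 0,\qquad t=0,\dots,T, \tag{1}$$

where values of $f_t$ are obtained by measuring a physical system. Tang, Dall'Anese, Bernstein and Low [1] track a KKT pair $(x_t^*,\lambda_t^*)$ of (1) with one regularized primal-dual step per period. The step uses one gradient of the Lagrangian and one measurement. Their error bound has three terms, due to drift, regularization and noise, and it restricts the time variation of the data only through the motion of the KKT pair. They leave the choice of parameters open, and they suggest entrywise scalings and more elaborate regularizers as extensions.

We ask how much can be gained by *any* algorithm that has the same information. Let $\mu$ be the modulus of strong convexity of the Lagrangian. Let $L$ and $M_f$ bound the Jacobian and the curvature of the constraints, and let $M$ bound the distance from $\lambda_t^*$ to a known prior estimate. Let $\sigma_x$, $\sigma_\lambda$ and $e$ bound the primal drift, the dual drift and the measurement error. Assume $4MM_f<\mu$, and define $E>0$ by

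$$\mu E^2=\max_{0\le a\le M}\Big\{a(e+M_fE^2)+La\sqrt{2\sigma_xE}+LE\sqrt{2\sigma_\lambda\, a\sqrt{1-a^2/M^2}}\Big\}. \tag{2}$$

We prove that the minimax root-mean-square tracking error of one-round algorithms is $(1+o(1))E$ as $(\sigma_x,\sigma_\lambda,e)\to0$. The worst case is taken over all dimensions and priors. For example, if $\sigma_x=\sigma_\lambda=\sigma$ and the measurements are exact, the minimax error is

$$(1+o(1))\left(\frac{2L^2M^2\sigma}{(\mu-MM_f)^2}\right)^{1/3}. \tag{3}$$

The iteration of [1] attains this value when its regularizer is centered at the prior and its dual iterate is kept within distance $M$ of the prior. For the prior $0$ used in [1], we determine the minimax error within a factor of two. The lower bound does not cover methods that use the whole Jacobian or several rounds of gradient evaluations per period.

Dual regularization is analyzed in [3], and upper bounds for tracking appear in [1], [2], [4], [5]. The prior estimate is taken from [2], and projection onto a bounded dual set is used in [4]. The closest lower bound that we know is due to Madden, Becker and Dall'Anese [6]. It treats unconstrained problems and linear-span methods, and it is linear in the drift. Tightness for contractive algorithms is studied in [7], and static constrained problems are treated in [8]. We are not aware of a published lower bound for general algorithms that captures the effect of the multiplier in (2).

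Three earlier ideas inform the proof. Changing a linear operator at every step can prevent acceleration, as shown for networks in [9]. A cube root of the drift arises in tracking with stochastic gradients [10], and in our example the unknown multiplier produces the same effect with exact gradients. Finally, hiding a hard instance by a rotation goes back to [11], and we use it in the manner of lower bounds for matrix-vector queries [12], [13].

## II. PROBLEM CLASS AND ALGORITHMS

### A. Notation

Norms are Euclidean or operator norms. The projection onto a closed convex set $C$ is $\mathcal P_C$. The orthogonal projection onto a subspace $S$, or onto the span of a vector $g$, is $\Pi_S$ or $\Pi_g$. The Jacobian of $f_t$ is $J_t$, and $\mathcal L_t(x,\lambda)=c_t(x)+\lambda^Tf_t(x)$. We write $A\asymp B$ if $A=O(B)$ and $B=O(A)$.

### B. Time-Varying Problems

Fix positive constants $\mu\le\ell$, $L$, $M$, $\delta$ and a constant $M_f\ge0$ with $4MM_f<\mu$. All other constants may depend on these six, but not on the dimensions or on $T$, unless stated otherwise. A smallness condition of the same type, with a different constant, appears in [2]. The numbers $\sigma_x,\sigma_\lambda,e\ge0$ are not all zero.

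An *instance* consists of $C^2$ functions $c_t:\mathbb R^n\to\mathbb R$ and $f_t:\mathbb R^n\to\mathbb R^m$, compact convex sets $\mathcal X_t$, KKT pairs $(x_t^*,\lambda_t^*)$, a prior $\bar\lambda\in\mathbb R^m_+$ and an initial point $x_0$. We require the following for all $t$ and all $x$ with $\|x-x_t^*\|\le\delta$.

- **(A1)** $\mu I\preceq\nabla^2_{xx}\mathcal L_t(x,\lambda_t^*)\preceq\ell I$.
- **(A2)** $\|J_t(x)\|\le L$ and $\|f_t(x)-f_t(x_t^*)-J_t(x)(x-x_t^*)\|\le M_f\|x-x_t^*\|^2$.
- **(A3)** $\|\lambda_t^*-\bar\lambda\|\le M$, $\|x_t^*-x_{t-1}^*\|\le\sigma_x$ and $\|\lambda_t^*-\lambda_{t-1}^*\|\le\sigma_\lambda$.
- **(A4)** $\|x_0-x_0^*\|\le E$.

In the notation of [1], one has $\bar\lambda=0$, $L=L_hL_y(\delta)$, $M_f=L_hM_y(\delta)$, $M=M_\lambda$ and $e=L_he_y$.

The number $E$ is well defined, since the right side of (2) divided by $E^2$ decreases strictly from $\infty$ to $MM_f$. It is nondecreasing in $\sigma_x,\sigma_\lambda,e,L,M_f$, and it tends to zero with $(\sigma_x,\sigma_\lambda,e)$. Taking $a=M/\sqrt2$ in (2) gives

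$$\sigma_x=O(E^3),\qquad \sigma_\lambda=O(E^2),\qquad e=O(E^2). \tag{4}$$

From now on $a$ denotes a maximizer in (2). It lies in $[M/\sqrt2,M]$, and it equals $M$ exactly when $\sigma_\lambda=0$. Put

$$h=\sqrt{M^2-a^2},\qquad d=ah/M,\qquad P=La\sqrt{2\sigma_xE},\qquad D=LE\sqrt{2\sigma_\lambda d}.$$

Then

$$\mu E^2=a(e+M_fE^2)+P+D. \tag{5}$$

### C. One-Round Algorithms

An algorithm knows all the constants, $\bar\lambda$, $x_0$ and the sets $\mathcal X_t$. Fix an integer $K\ge1$, independent of the dimensions. In period $t\ge1$, a *one-round algorithm* chooses $K$ pairs $(x,\lambda)\in\mathbb R^n\times\mathbb R^m$. For each pair it receives

$$\nabla_x\mathcal L_t(x,\lambda)\qquad\text{and}\qquad f_t(x)+w_t,$$

where the errors $w_t$ belong to the instance and satisfy $\|w_t\|\le e$. It then outputs $x_t$. Its choices may be arbitrary randomized functions of the past. Momentum, optimistic gradient steps, entrywise scalings and arbitrary dual regularizers are all allowed.

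A *measure-first algorithm* may see its $K$ measurements before choosing the points of its $K$ gradient evaluations. This larger class includes augmented Lagrangian gradient steps.

### D. The Regularized Method

Let $\Lambda=\{\lambda\ge0:\|\lambda-\bar\lambda\|\le M\}$ and $\lambda_0=\bar\lambda$. The regularized primal-dual gradient method is

$$\begin{aligned}x_t&=\mathcal P_{\mathcal X_t}\big(x_{t-1}-\alpha\nabla_x\mathcal L_t(x_{t-1},\lambda_{t-1})\big),\\ \lambda_t&=\mathcal P_\Lambda\big(\lambda_{t-1}+\beta\,[f_t(x_{t-1})+w_t-\epsilon(\lambda_{t-1}-\bar\lambda)]\big).\end{aligned} \tag{6}$$

It is a one-round algorithm with $K=1$. With $\bar\lambda=0$ and $\mathbb R^m_+$ in place of $\Lambda$, it is iteration (11) of [1] with $\tau=\beta\epsilon$ and $\nu=\tau/\alpha$. We use the parameters

$$\alpha=\frac{P}{L^2a^2},\qquad\beta=\frac{D}{L^2E^2},\qquad\epsilon=\frac{\mu E^2-D/2}{a^2}. \tag{7}$$

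## III. MINIMAX TRACKING PERFORMANCE

**Theorem 1:** For every $\eta\in(0,1)$ there is $E_0>0$ such that the following holds when $E\le E_0$. Given $K$ and $T$, let $n$ be sufficiently large in terms of all these parameters. Then for every randomized one-round algorithm there is an instance with $m=n$ and $\bar\lambda=(M,\dots,M)$ on which

$$\Pr\big(\|x_t-x_t^*\|\ge(1-\eta)E\ \text{ for all }t=1,\dots,T\big)\ge1-\eta.$$

If $\sigma_\lambda=0$, the same holds for measure-first algorithms. If $M_f=0$, the instance consists of convex quadratic programs.

**Theorem 2:** For every $\zeta>0$ there is $C$ such that the following holds when $E\le1/C$, $\sigma_x\ge\zeta E^3$ and $\sigma_\lambda\ge\zeta E^2$. On every instance, the iterates of (6)–(7) satisfy $\|x_t-x_t^*\|\le CE$ for all $t$. Moreover,

$$\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\|x_t-x_t^*\|^2\le(1+CE)E^2$$

for every set $\mathcal I$ of at least $E^{-3}$ consecutive periods. If $M_f=0$, one may replace $\Lambda$ by $\mathbb R^m_+$.

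The lower bounds on the drifts in Theorem 2 keep $\alpha$ and $\beta$ from degenerating. They can always be met by slightly overestimating $\sigma_x$ and $\sigma_\lambda$. Define

$$R=\inf_{\text{algorithms}}\ \limsup_{T\to\infty}\ \sup_{n,\,m,\,\text{instances}}\Big(\mathbb E\,\frac1T\sum_{t=1}^T\|x_t-x_t^*\|^2\Big)^{1/2}.$$

**Corollary 1:** Fix $K$ and let $(\sigma_x,\sigma_\lambda,e)\to0$.

- (i) For one-round algorithms, $R/E\to1$.
- (ii) For measure-first algorithms, $R/E\to1$ provided that $\sigma_\lambda\le\sigma_x$.
- (iii) For one-round algorithms and instances restricted to $\bar\lambda=0$, one has $\frac12-o(1)\le R/E\le1+o(1)$.

Section IV constructs the hard instance, and the appendices complete the proofs. We first discuss what the results mean.

1) *Orders of magnitude.* Up to absolute constant factors, $E$ equals

$$\Big(\frac{2L^2M^2\sigma_x}{\mu^2}\Big)^{1/3}+\frac{L\sqrt{M\sigma_\lambda}}{\mu}+\sqrt{\frac{Me}{\mu}}.$$

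When $M_f=0$, each term is the exact value of $E$ if the other two vanish. In particular, a moving multiplier causes a persistent error even when the minimizer is fixed and the measurements are exact.

2) *The bound of [1].* For $M_f=0$, take $\nu=\ell$, $\epsilon\asymp E^2$ and $\tau$ a small multiple of $\epsilon$ in [1, Theorem 1]. The resulting bound is $O(E)$. By Corollary 1(iii), its order cannot be improved over this class.

3) *Algorithm design.* Formula (7) gives asymptotically optimal parameters. For a given $M$, no scaling, regularizer or number of parallel evaluations independent of the dimension improves the leading constant in Corollary 1(i).

4) *Variation of the Jacobian.* The hard instance changes its Jacobian in every period. Applying Theorem 1 with $\gamma/2$ in place of $L$ gives instances in which any two Jacobians differ by at most $\gamma$. The exponent $1/3$ in (3) therefore persists for every fixed $\gamma>0$.

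## IV. A WORST-CASE EXAMPLE

Consider the Lagrangian $\frac\mu2\|x-x^*\|^2+(\lambda-\lambda^*)^TA(x-x^*)$. A query with primal error $u$ and dual error $v$ returns $g=\mu u+A^Tv$ and $r=Au+w$. Hence

$$\mu\|u\|^2=g^Tu-r^Tv+w^Tv.$$

Unless the noise accounts for the left side, the responses must reveal part of $u$ or of $v$. We choose $A$ so that they reveal no more than the drift can restore. The three terms on the right then correspond to those in (5).

### A. The KKT Trajectory

Fix $\vartheta\in(0,1)$. In this section $E$ is sufficiently small in terms of $\vartheta$, and implied constants may depend on $\vartheta$. Set

$$\rho=\vartheta E,\qquad L'=L-2M_f\rho,\qquad\chi=\vartheta^2\,\frac{\mu-\vartheta M_fa}{\mu-M_fa},\qquad\bar e=\chi e+\vartheta M_f\rho^2.$$

From $M_fa<\mu/4$ and (5),

$$\chi/\vartheta\le\vartheta(4-\vartheta)/3<1,\qquad\mu\rho^2=\chi P+\chi D+a\bar e. \tag{8}$$

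Put $p=(\chi P-\mu\rho^2)/(L'a\rho)=O(E)$ and $q=\sqrt{1-p^2}$.

Let $m=n\ge T+2$. In the primal space, choose mutually orthogonal vectors $u_1,\xi_1,\dots,\xi_T$, with $\|u_1\|=\rho$ and $\|\xi_t\|=1$. In the dual space, choose mutually orthogonal vectors $v_1,k_1,\xi'_1,\dots,\xi'_T$, with $\|v_1\|=a$, $\|k_1\|=h$ and $\|\xi_t'\|=1$. Put $\hat x_1=0$.

Given $\hat x_t,u_t,k_t,v_t$, define

$$x_t^*=\hat x_t-u_t,\qquad\lambda_t^*=\bar\lambda+k_t-v_t.$$

Let $\mathcal U_t$ and $\mathcal V_t$ be the planes with orthonormal bases $(u_t/\rho,\xi_t)$ and $(v_t/a,\xi_t')$. Let $B_t$ vanish on $\mathcal U_t^\perp$ and map $\mathcal U_t$ to $\mathcal V_t$ with matrix

$$L'\begin{pmatrix}p&q\\q&-p\end{pmatrix}.$$

If $\sigma_\lambda=0$, replace the second row by zeros. In both cases $\|B_t\|=L'$. Define

$$g_t=\mu u_t+B_t^Tv_t,\qquad r_t=B_tu_t+\bar e\,v_t/a.$$

By (8),

$$g_t^Tu_t=\chi P,\qquad r_t^Tv_t=-\chi D. \tag{9}$$

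Also $\|g_t\|\ge L'aq$. If $\sigma_\lambda>0$, then $\|r_t\|\ge L'\rho q$. If $\sigma_\lambda=0$, then $r_t=0$.

The primal vectors are updated by

$$\hat x_{t+1}=\hat x_t-\Pi_{g_t}u_t,\qquad u_t^+=u_t-\Pi_{g_t}u_t,\qquad u_{t+1}=\rho\,u_t^+/\|u_t^+\|.$$

If $\sigma_\lambda=0$, the vectors $k_t$ and $v_t$ stay fixed. Otherwise put $k_t^+=k_t-\Pi_{r_t}v_t$ and $v_t^+=v_t-\Pi_{r_t}v_t$, and set

$$k_{t+1}=h\,k_t^+/\|k_t^+\|,\qquad v_{t+1}=a\,v_t^+/\|v_t^+\|.$$

Define the *hidden subspaces*

$$H_t=\operatorname{span}(u_t,\xi_t,\dots,\xi_T),\qquad H_t'=\operatorname{span}(v_t,\xi_t',\dots,\xi_T').$$

By induction these subspaces decrease with $t$, and

$$g_t\in H_t,\quad g_t\perp H_{t+1},\qquad r_t\in H'_t,\quad r_t\perp H'_{t+1},\qquad k_t\perp H_t'.$$

In particular, $\|\lambda_t^*-\bar\lambda\|=M$.

We check the drifts. By (9),

$$\Delta:=\|\Pi_{g_t}u_t\|^2\le(1+O(E))\,2\chi^2\sigma_xE=O(E^4).$$

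Since $x_t^*=\hat x_{t+1}-u_t^+$, it follows from (8) that

$$\|x_{t+1}^*-x_t^*\|=\rho-\sqrt{\rho^2-\Delta}\le(1+O(E))\frac{\chi^2}{\vartheta}\sigma_x\le\sigma_x.$$

If $\sigma_\lambda>0$, then likewise

$$\Delta':=\|\Pi_{r_t}v_t\|^2\le(1+O(E))\,2(\chi/\vartheta)^2\sigma_\lambda d=O(E^2).$$

We have $\lambda_t^*=\bar\lambda+k_t^+-v_t^+$, where $k_t^+$ and $v_t^+$ are orthogonal with squared lengths $h^2+\Delta'$ and $a^2-\Delta'$. Therefore

$$\|\lambda_{t+1}^*-\lambda_t^*\|\le\frac{\Delta'}2\Big(\frac1{h^2}+\frac1{a^2-\Delta'}\Big)^{1/2}\le(1+O(E))\frac{\Delta'}{2d}\le\sigma_\lambda.$$

Thus (A3) holds. The choice $\bar\lambda=(M,\dots,M)$ ensures $\lambda_t^*\ge0$.

### B. Cost and Constraints

Let $G_1,\dots,G_T$ be independent $n\times n$ matrices with independent $N(0,L'^2/(9n))$ entries, and put

$$A_t=B_t+\Pi_{\mathcal V_t^\perp}G_t\Pi_{\mathcal U_t^\perp}.$$

An $n\times n$ matrix with independent $N(0,1/n)$ entries has norm at most $2+o(1)$ in probability [14]. Hence $\|A_t\|\le L'$ for all $t\le T$, with probability tending to one as $n\to\infty$.

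Choose a smooth, concave, nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$, $\varphi'(0)\le1$, and $\varphi(s)=\vartheta$ for $s\ge(1+\vartheta)/2$. Define

$$\begin{aligned}f_t(x)&=A_t(x-x_t^*)+M_f\rho^2\,\varphi\big(\|x-x_t^*\|^2/\rho^2\big)\,v_t/a,\\ c_t(x)&=\tfrac\mu2\|x-x_t^*\|^2-\lambda_t^{*T}f_t(x),\qquad w_t=\chi e\,v_t/a.\end{aligned}$$

Let $\mathcal X_t$ be one fixed ball about the origin containing every $x_t^*$. Let period $0$ be a copy of period $1$, and let $x_0=0$.

We have $\mathcal L_t(x,\lambda_t^*)=\frac\mu2\|x-x_t^*\|^2$ and $f_t(x_t^*)=0$. This gives the KKT conditions and (A1), and (A4) holds because $\rho\le E$. The nonlinear term of $f_t$ has a Jacobian of norm at most $2M_f\rho$. Since $0\le s\varphi'(s)\le\varphi(s)\le s$, we also have $|\varphi(s)-2s\varphi'(s)|\le s$. Hence (A2) holds whenever $\|A_t\|\le L'$.

If $\|x-x_t^*\|^2\ge(1+\vartheta)\rho^2/2$, the responses to the query $(x,\lambda)$ are

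$$\begin{aligned}\nabla_x\mathcal L_t(x,\lambda)&=g_t+\mu(x-\hat x_t)+A_t^T(\lambda-\bar\lambda-k_t),\\ f_t(x)+w_t&=r_t+A_t(x-\hat x_t).\end{aligned} \tag{10}$$

Appendix I shows that, after a random rotation, only $g_t$ and $r_t$ carry useful information. To leading order, the recursion for $(\hat x_t,\bar\lambda+k_t)$ is iteration (6) with the parameters (7). The rescaling of $k_t^+$ plays the role of the regularization.

## V. CONCLUSION

For problems with small constraint curvature, we have found the leading term of the dimension-free minimax tracking error of one-round feedback algorithms. The regularized primal-dual gradient method attains it. The following questions remain open.

1) The dimension in Theorem 1 grows with the horizon. The minimax error in a fixed dimension may be smaller.

2) For the prior $\bar\lambda=0$, a factor of two separates the bounds.

3) For measure-first algorithms, we have not determined the error when dual drift dominates.

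4) We have not tried to optimize the constant in the condition $4MM_f<\mu$.

## APPENDIX I: PROOF OF THEOREM 1

Use the construction of Section IV with $\vartheta=1-\eta/2$. All parameters other than $n$ are now fixed. Here $o(1)$ denotes a quantity tending to zero in probability as $n\to\infty$, uniformly over algorithms.

*Step 1: Rotation.* Let $O$ and $O'$ be Haar-distributed orthogonal matrices, independent of each other and of everything else. Present the algorithm with the constraint function $O'f_t(O^T\cdot)$, the error $O'w_t$, and the KKT pair $(Ox_t^*,\ \bar\lambda+O'(\lambda_t^*-\bar\lambda))$. Define the cost from these as in Section IV-B. This preserves (A1)–(A4), the nonnegativity of the multiplier, and the data known to the algorithm.

We work in the unrotated coordinates. We first run the algorithm against the responses (10) at all query points, and check at the end that this run agrees with the true one.

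We maintain a primal subspace $S$ and a dual subspace $S'$, initially $\{0\}$ and $\operatorname{span}(k_1)$. Their dimensions will be bounded in terms of $K$ and $T$. The *exposed information* consists of the algorithm's random seed, the restrictions $O|_S$ and $O'|_{S'}$, and the products with the matrices $G_t$ and $G_t^T$ evaluated so far. All responses will be placed in $S$ and $S'$, so this information determines the algorithm's next action.

By invariance of Haar measure, conditionally on the exposed information, $O$ restricts to a uniformly distributed isometry from $S^\perp$ onto $(OS)^\perp$. This property is preserved when we expose $Oz$ or $O^Tz$ for an already determined vector $z$ and enlarge $S$ accordingly. The same holds for $O'$.

*Step 2: A stability property.* Call $S$ *blind* to a subspace $H$ if $\|\Pi_H\Pi_S\|=o(1)$. We use the following observation.

$(*)$ Suppose that $S$ is blind to $H$. Let $F$ be a linear map of bounded norm on a subspace $Z$. Suppose that, uniformly over unit vectors $z\in Z$,

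$$\|\Pi_HFz\|=o(1),\qquad\operatorname{dist}(Fz,S)\ge c-o(1),$$

where $c>0$ is a constant. Then $S+FZ$ is blind to $H$.

Indeed, if $s+Fz$ is a unit vector with $s\in S$ and $z\in Z$, the second condition bounds $\|z\|$, and hence $\|s\|$. Both $\Pi_Hs$ and $\Pi_HFz$ are then $o(1)$.

*Step 3: Induction.* We claim that at the start of period $t$ we have $\hat x_t\in S$ and $k_t\in S'$, that $S$ is blind to $H_t$, and that $S'$ is blind to $H_t'$. This holds for $t=1$. In period $t$ we perform four operations.

(a) *Add the queries.* Add each queried $x$ to $S$ and each queried $\lambda-\bar\lambda$ to $S'$. By Step 1, each new direction is uniformly distributed on the unit sphere of the current orthogonal complement. Its projection onto the hidden subspace, which has bounded dimension, is $o(1)$. Blindness is preserved. Call the resulting subspaces $S_0$ and $S_0'$.

(b) *Add $A_tS_0$ to $S'$.* Put $\tilde S=\Pi_{\mathcal U_t^\perp}S_0$ and expose $G_t$ on $\tilde S$. Since $\mathcal U_t\subset H_t$, every unit vector $z\in S_0$ satisfies $\Pi_{\mathcal U_t}z=o(1)$, and so $B_tz=o(1)$. The images under $G_t$ of an orthonormal basis of $\tilde S$ are independent Gaussian vectors. Up to $o(1)$, they have length $L'/3$ and are orthogonal to each other and to $S'+H_t'$. Thus $(*)$ applies with $F=A_t$, and $S'$ remains blind to $H_t'$.

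(c) *Add $A_t^TS_0'$ to $S$.* For a unit vector $z\in S_0'$, put $\tilde z=\Pi_{\mathcal V_t^\perp}z$. Blindness gives $\tilde z=z+o(1)$ and $B_t^Tz=o(1)$. Write

$$G_t^T\tilde z=\Pi_{\tilde S}G_t^T\tilde z+\Pi_{\tilde S^\perp}G_t^T\tilde z.$$

The first term is bounded and lies within $o(1)$ of $S_0$. The second involves only the restriction of $G_t$ to $\tilde S^\perp$, which is still Gaussian given the exposed information. As in (b), up to $o(1)$ it has length $L'/3$ and is orthogonal to $S+H_t$, uniformly in $z$. Thus $(*)$ applies with $F=A_t^T$, and $S$ remains blind to $H_t$.

(d) *Add $g_t$ to $S$ and $r_t$ to $S'$.* Since $g_t\in H_t$, its distance from $S$ is $\|g_t\|-o(1)$. Since $g_t\perp H_{t+1}$, observation $(*)$ shows that the enlarged $S$ is blind to $H_{t+1}$. The same argument applies to $r_t$, and there is nothing to add if $r_t=0$.

All responses (10) now lie in $S$ and $S'$, and so do $\hat x_{t+1}$ and $k_{t+1}$. Finally, add the output $x_t$ to $S$ as in (a). This completes the induction.

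For a measure-first algorithm with $\sigma_\lambda=0$, first perform (a) for the measurement points, and then perform (b). Because $r_t=0$, the measurements already lie in $S'$, which is still blind to $H_t'$. Next add the gradient queries as in (a). Then perform (c) with the current $S'$ in place of $S_0'$. This is valid because $G_t$ has so far been exposed only on $\tilde S$. Operation (d) is unchanged.

*Step 4: Conclusion.* We have $x_t^*=\hat x_t-u_t$ with $\hat x_t\in S$ and $u_t\in H_t$. Every query of period $t$ is therefore at distance at least $\rho-o(1)$ from $x_t^*$. Hence, with probability tending to one, (10) gives the true responses throughout the run.

Similarly, $x_t^*=\hat x_{t+1}-u_t^+$ with $u_t^+\in H_{t+1}$. Therefore

$$\|x_t-x_t^*\|\ge\|u_t^+\|-o(1)\ge\rho-\sigma_x-o(1).$$

By (4), $\rho-\sigma_x>(1-\eta)E$ when $E$ is small. With probability tending to one, the random instance thus satisfies (A1)–(A4) and all $T$ errors are at least $(1-\eta)E$. The instance is independent of the algorithm's seed, so averaging gives a fixed instance as claimed. ∎

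## APPENDIX II: PROOF OF THEOREM 2

Implied constants may now depend on $\zeta$.

*Step 1: Parameter identities.* Put

$$\theta=\frac{a^2}{M^2},\qquad\gamma_1=\alpha L^2+\frac{e+M_fE^2}{a},\qquad\gamma_2=\frac{\sigma_\lambda}{\beta d}.$$

By (5) and (7),

$$\gamma_1a^2=\mu E^2-D,\qquad\gamma_2d^2=D/2,\qquad\sigma_xE/\alpha=P/2.$$

The maximizer $a$ in (2) is interior, and its first-order condition is $\gamma_1=(2\theta-1)\gamma_2$. Since $d^2=(1-\theta)a^2$ and $\epsilon a^2=\gamma_1a^2+\gamma_2d^2$, we obtain

$$\epsilon=\theta\gamma_2,\qquad\gamma_1+\gamma_2=2\epsilon,\qquad\gamma_1\le\epsilon. \tag{11}$$

The hypotheses and (4) give $\alpha\asymp E^2$ and $\epsilon\asymp E^2$. They also give $d^2=\theta D/(2\epsilon)\asymp\sqrt d$. Hence $d\asymp1$ and $\beta\asymp1$.

*Step 2: One period.* Define

$$\Phi_t(x,\lambda)=\frac{\|x-x_t^*\|^2}{\alpha}+\frac{\|\lambda-\lambda_t^*\|^2+\theta\big(M^2-\|\lambda_t^*-\bar\lambda\|^2\big)}{\beta}.$$

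Let $V_t=\Phi_t(x_t,\lambda_t)$ and $W_t=\Phi_t(x_{t-1},\lambda_{t-1})$. Write

$$u=x_{t-1}-x_t^*,\qquad v=\lambda_{t-1}-\lambda_t^*,\qquad y=\lambda_t^*-\bar\lambda,$$

$$U_t=\|u\|^2,\qquad b_t=\big(\|v\|^2+\theta(M^2-\|y\|^2)\big)^{1/2}.$$

Then $W_t=U_t/\alpha+b_t^2/\beta$. Since $\|v+y\|\le M$ and $\|y\|\le M$, we have $\|v\|\le b_t\le2M$.

Assume for now that

$$V_{t-1}\le\bar V:=3E^2/\alpha+4M^2/\beta.$$

Since $\bar V=O(1)$, this gives $\|u\|=O(E)\le\delta$, so (A1) and (A2) apply at $x_{t-1}$. By (4), it also gives $|W_t-V_{t-1}|=O(E^2)$.

The expression defining $\Phi_t$ is convex in the KKT pair, because $\theta\le1$. Its gradient inequality at $(x_t^*,\lambda_t^*)$ yields

$$W_t-V_{t-1}\le\frac{2\sigma_x}\alpha\|u\|+\frac{2\sigma_\lambda}\beta\|v+\theta y\|\le\frac{PU_t}{2E^2}+\frac P2+\gamma_2\|v+\theta y\|^2+\frac D2. \tag{12}$$

The KKT conditions imply

$$x_t^*=\mathcal P_{\mathcal X_t}\big(x_t^*-\alpha\nabla_x\mathcal L_t(x_t^*,\lambda_t^*)\big),\qquad\lambda_t^*=\mathcal P_\Lambda\big(\lambda_t^*+\beta f_t(x_t^*)\big).$$

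Compare these with (6), use nonexpansiveness of the projections, and expand the squares. The terms that couple $u$ and $v$ at first order combine to

$$2v^T\big(f_t(x_{t-1})-f_t(x_t^*)-J_t(x_{t-1})u\big)\le2M_fb_tU_t.$$

The second-order terms are at most

$$\alpha(\ell\|u\|+Lb_t)^2+\beta\big(L\|u\|+e+\epsilon\|v+y\|\big)^2=\alpha L^2b_t^2+\beta L^2U_t+O(E^3).$$

Consequently,

$$V_t-W_t\le-(2\mu-\beta L^2)U_t+2M_fb_tU_t+2eb_t+\alpha L^2b_t^2-2\epsilon v^T(v+y)+O(E^3). \tag{13}$$

In particular, $V_t\le W_t+O(E^2)$.

Using $2b_t\le b_t^2/a+a$, we get

$$2M_fb_tU_t+2eb_t+\alpha L^2b_t^2\le2M_fb_t(U_t-E^2)+\gamma_1b_t^2+a(e+M_fE^2).$$

By (11), all terms containing $v$ cancel in the combination

$$\gamma_1b_t^2+\gamma_2\|v+\theta y\|^2-2\epsilon v^T(v+y)=\theta\gamma_1(M^2-\|y\|^2)+\theta\epsilon\|y\|^2\le\epsilon a^2.$$

Put $\omega=2\mu-(D+P/2)/E^2$, which lies in $[\mu,2\mu]$. By (5) and (7),

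$$\epsilon a^2+a(e+M_fE^2)+P/2+D/2=\omega E^2.$$

Adding (12) and (13) therefore gives

$$V_t-V_{t-1}\le(\omega-2M_fb_t)(E^2-U_t)+O(E^3). \tag{14}$$

*Step 3: Invariance.* Initially $V_0\le\bar V$. The first factor in (14) is at least $\mu-4MM_f>0$. Thus, for small $E$, if $U_t\ge2E^2$ then $V_t\le V_{t-1}$. If $U_t<2E^2$, then

$$V_t\le2E^2/\alpha+4M^2/\beta+O(E^2)\le\bar V.$$

By induction, $V_t\le\bar V$ for all $t$. This proves $\|x_t-x_t^*\|=O(E)$.

*Step 4: Averaging.* The weight in (14) may be correlated with $U_t$. We remove it by a change of variable. Define

$$\hat b(W)=\min\Big\{2M,\sqrt{\beta\max(W-E^2/\alpha,\,0)}\Big\},\qquad\psi(W)=\omega-2M_f\hat b(W).$$

If $U_t\ge E^2$ then $b_t\le\hat b(W_t)$, and if $U_t\le E^2$ then $b_t\ge\hat b(W_t)$. Hence (14) remains true with $\psi(W_t)$ as its first factor.

The function $\psi$ takes values in $[\mu-4MM_f,\,2\mu]$. It is Hölder continuous with exponent $1/2$ and constant $O(1)$. Since $|W_t-V_{t-1}|$ and $|E^2-U_t|$ are both $O(E^2)$,

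$$V_t\le V_{t-1}+\psi(V_{t-1})(E^2-U_t)+O(E^3).$$

Apply the increasing function $\Psi(V)=\int_0^VdW/\psi(W)$. The increment on the right has size $O(E^2)$, and $1/\psi$ varies by $O(E)$ over it. Thus

$$U_t\le E^2+\Psi(V_{t-1})-\Psi(V_t)+O(E^3).$$

Since $0\le\Psi(V_t)=O(1)$, the average of $U_t$ over at least $E^{-3}$ consecutive periods is at most $E^2+O(E^3)$. Finally, $\|x_t-x_t^*\|^2\le U_{t+1}+O(E^4)$, where for $t=T$ we repeat the last period. This proves the bound on the averages.

*Step 5: Projection onto $\mathbb R^m_+$ when $M_f=0$.* Replace $4M^2$ by $36M^2$ in $\bar V$. The assumption $V_{t-1}\le\bar V$ still gives $b_t=O(1)$, which is all that the estimates of Step 2 require.

The last inequality in (12) discarded the term $-\gamma_2(\|v+\theta y\|-d)^2$. We have $\gamma_2\ge\epsilon\ge\mu E^2/(2M^2)$ and $\|v+\theta y\|-d\ge b_t-3M$. If $b_t\ge6M$, the discarded term is therefore below $-4\mu E^2$, and so $V_t\le V_{t-1}$. If $b_t<6M$, Step 3 applies as before. In Step 4 the weight is now the constant $\omega$. ∎

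## APPENDIX III: PROOF OF COROLLARY 1

(i) Theorem 1 gives $R\ge(1-\eta)^{3/2}E$ for small $E$.

For the upper bound, let $E'$ be the root of (2) for the enlarged drifts $\sigma_x+\zeta E^3$ and $\sigma_\lambda+\zeta E^2$. Evaluate the expression in braces for these drifts at $(1+\eta)E$, and divide by $(1+\eta)^2E^2$. For every $a\in[0,M]$, the result is at most

$$aM_f+\frac{\mu-aM_f}{1+\eta}+O(\sqrt\zeta).$$

This is below $\mu$ when $\zeta$ is small in terms of $\eta$. Hence $E\le E'\le(1+\eta)E$. Theorem 2 applies to the enlarged drifts with $\zeta/8$ in place of $\zeta$, and gives $R\le(1+O(E))(1+\eta)E$. Since $\eta$ is arbitrary, (i) follows.

(ii) Let $E^\circ$ be the root of (2) with $\sigma_\lambda=0$. By (4), $\sigma_\lambda\le\sigma_x=O((E^\circ)^3)$. The estimate in (i) then shows that $E/E^\circ\to1$. The lower bound follows from Theorem 1 with $\sigma_\lambda=0$. The upper bound follows from (i), because every one-round algorithm is measure-first. Solving for $E^\circ$ with $e=0$ also gives (3).

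(iii) The upper bound holds for every prior. For the lower bound, take the rotated instance of Appendix I with $L$, $M_f$ and $e$ divided by $\sqrt2$, and write $y_t=\lambda_t^*-\bar\lambda$. Replace its cost by $c_t+\bar\lambda^Tf_t$, its constraint function by $(f_t,-f_t)$, and its measurement error by $(w_t,-w_t)$.

The new problem has the multiplier $([y_t]_+,[-y_t]_+)$, where $[\cdot]_+$ denotes the entrywise positive part. This multiplier has norm $M$ and drift at most $\sigma_\lambda$, so (A1)–(A4) hold with prior $0$. The paired constraints do not satisfy the constraint qualification of [1], but that condition is used there only to obtain a multiplier. A query $(x,\lambda^1,\lambda^2)$ to the new problem is simulated by the query $(x,\bar\lambda+\lambda^1-\lambda^2)$ to the old one. The lower bound of Theorem 1 therefore carries over, with the root of (2) for the reduced constants.

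It remains to see that this root is at least $E/2$. Divide (2) by $E^2$ and fix the original maximizer $a$. The terms other than $aM_f$ sum to $\mu-aM_f>3\mu/4$. Reducing the constants and halving $E$ multiplies each of them by at least $\sqrt2$, so their sum then exceeds $\mu$. The root is thus at least $E/2$. ∎
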